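# Stable Model-Free Learning of Optimal Triggering with Pointwise Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning when to transmit in a nonlinear networked control system with unknown dynamics is studied under an undiscounted cost. Existing convergence and stability guarantees for action-dependent value iteration in this problem need an update over the whole domain at each step. Here, one observed transition is used per update, over repeated runs. Suppose that the cost is positive definite in the plant state, that permanent transmission globally stabilizes the plant with a known cost bound, and that bounds on the controller memory and on the moduli of continuity are known. Then the plant is stabilized in every run, and for each $\varepsilon>0$ only a bounded number of runs exceed the optimal worst-case cost by more than $\varepsilon$. This holds for arbitrary initial states in a given ball and for unmeasured disturbances whose effect vanishes at the origin. For disturbance-free loops with quadratic cost bounds and Lipschitz-type growth conditions, a second tuning is exponentially stable. If the runs begin with a transmission and have at least logarithmic length, its regret over $K$ runs is $O(K^{1-\alpha/n})$ up to logarithmic factors, where $n$ is the plant order and $\alpha\in(0,1]$ is explicit. No scheduler has a smaller worst-case exponent.

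## I. Introduction

When a sensor shares a network with other devices, each measurement sent to the controller has a price. Event-triggered control saves transmissions while preserving stability [2]. *Optimal triggering* asks for more, namely the best trade-off between regulation and communication.

Heydari [1] treated this task as an optimal switching problem and proposed a model-free Q-learning algorithm for it. The main results of that paper, Theorems 4 and 6, state that action-dependent value iteration converges to the optimum and that the evolving policy stabilizes the plant. They require the exact value function of an admissible policy as the initial guess, and an update at *every* state and decision in each step. A scheduler without a model observes only one transition per step. As noted in [1], the theory therefore does not cover the pointwise algorithm, and stability during such learning is left open.

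Other work falls into three groups.

a) Value iteration has been analyzed with approximation errors [3], general initializations [4], and stopping criteria [5]. These analyses also update the whole domain.

b) Triggering rules have been learned with neural networks [6], Gaussian processes [7], and a supervisor based on a local model [8]. Safe near-optimal exploration is proved in [9] for a finite-horizon objective, by planning with a Gaussian process model.

c) Learning rates are known for continuous state spaces. Mistake bounds for model-based learning of discounted deterministic systems appear in [10]. For finite horizons, Lipschitz value functions and a $p$-dimensional state, one-step Q-learning has regret of order $K^{(p+1)/(p+2)}$, also under random transitions [12], [13]. For deterministic systems, [11] proves the order $K^{p/(p+1)}$, with $K^{1-1/p}$ stated in its abstract, by repeating dynamic programming over all stored transitions after each episode. The results in this group do not address closed-loop stability.

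This study obtains stability and convergence together, with one model-free update per step and no admissible initial value function. Theorems 1 and 2 cover continuous dynamics with disturbances. Theorem 3 gives a rate for disturbance-free Lipschitz loops without assuming a Lipschitz value function. The rate involves the plant order $n$, although a loop with a hold has $2n$ states. Theorem 4 shows that its exponent is optimal, even among model-based schedulers that disregard stability.

The hypotheses differ from those of [1]. The cost must be positive definite in the plant state, the bounds are global, and certain bounds on the unknown dynamics must be available.

Several ingredients are borrowed. Raising lower estimates along a trajectory goes back to [14] and, for worst-case costs, to [15]. Cone-shaped bounds are used in [16] and [11], and monotone lower approximation of value functions in [17]. The supervisors resemble the triggering rules of [18] and [19]. The factor $1-1/\gamma$ below is familiar from relaxed dynamic programming [20]. Counting mistakes for all accuracies at once follows [22].

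Sections II and III give the problem and the scheme. Sections IV to VI state the results, and the longer proofs are collected in the Appendix.

## II. Problem Formulation

Consider the plant $x_{k+1}=f(x_k,u_k,w_k)$, with $x_k\in\mathbb R^n$, and a control policy $h$. The disturbance $w_k$ is not measured and lies in an unknown compact set. The functions $f$ and $h$ are continuous and unknown to the scheduler, with $f(0,0,w)=0$ and $h(0)=0$. Measurements are exact, and the network has no loss or delay.

The decision $v_k=1$ transmits the state, so that $u_k=h(x_k)$. For $v_k=0$, the three arrangements of [1] are allowed:

- No Feedback, No Control (NFNC), where $u_k=0$.
- Zero-Order-Hold (ZOH), where $u_k=h(d_k)$ and $d_k$ is the last transmitted state.
- Generalized ZOH (GZOH), where $u_k=h(d_k)$ and $d_k$ is propagated from the last transmitted state by a continuous predictor that fixes the origin.

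The scheduler observes $y_k=(x_k,d_k)$, or $y_k=x_k$ under NFNC. The loop takes the form
$$y_{k+1}=F_{v_k}(y_k,w_k).$$
The running cost $U(x,v)$ is known and continuous, with $0\le U(x,0)\le U(x,1)$. Write $s_k=(y_k,v_k)$ and $U_k=U(s_k)=U(x_k,v_k)$. Norms are Euclidean.

Let $V^*(y)$ be the infimum, over causal schedulers that know the system, of the worst-case value of $\sum_{k\ge0}U_k$ from $y$. Let $Q^*(y,v)$ be the same quantity with the first decision fixed. Dynamic programming gives
$$Q^*(y,v)=U(x,v)+\sup_wV^*\big(F_v(y,w)\big),\qquad V^*(y)=\min_vQ^*(y,v).\tag{1}$$
Without disturbances, $Q^*$ is the optimal action-dependent value function of [1].

One convergent trajectory visits too few states to determine $Q^*$, so learning takes place over *runs* $j=1,2,\dots$. Run $j$ starts from an arbitrary pair $s_0^j=(y_0^j,v_0^j)$ with $|y_0^j|\le R$, where $R$ is known. After $T_j\ge1$ steps it is interrupted, for example by a jump of the state. The scheduler is told of an interruption only when it occurs, and a last run may continue forever. The cost of run $j$ is
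$$J_j=\sum_{k<T_j}U_k^j .$$
The objective is to stabilize the plant in every run while bringing $J_j$ down to $Q^*(s_0^j)$. The index $j$ is dropped when a single run is discussed.

## III. Basic Idea and the Learning Scheme

In [1], one decreasing sequence of value functions provides both stability and optimality. Here the two tasks are separated. A *lower* estimate $\hat Q$ makes untried decisions attractive, and a threshold $b_k$ ends exploration when a run becomes too expensive.

Each observation is extended to other states by a penalty $\omega\in[0,\infty]$ that satisfies
$$\min\{Q^*(s'),q\}\le Q^*(s)+\omega(q;s,s'),\qquad q\ge0,\tag{2}$$
on a set containing all pairs at which $\hat Q$ is evaluated. The choices of $b_k$ and $\omega$ are given in Sections IV and V. Initially $\hat Q=U$, and $\hat Q$ is kept from one run to the next.

**Algorithm 1** (one run)

Step 1: Set $k=0$ and $P_0=\hat Q(s_0)$.

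Step 2: Apply $v_k$ and measure $y_{k+1}$.

Step 3: Set $P_{k+1}=\min_v\hat Q(y_{k+1},v)$, and let $v_{k+1}$ be a minimizer.

Step 4: With the target $q_k=U_k+P_{k+1}$, update
$$\hat Q(\cdot)\leftarrow\max\{\hat Q(\cdot),\;q_k-\omega(q_k;\cdot,s_k)\}.\tag{3}$$

Step 5: If $P_{k+1}>b_{k+1}$, set $\tau=k+1$ and transmit from time $\tau$ to the end of the run, without further updates. Otherwise, increase $k$ by one and return to Step 2.

If the threshold is never exceeded, set $\tau=\infty$. Update (3) amounts to storing the pair $(s_k,q_k)$. Successor states are not needed, and old targets are never recomputed.

**Lemma 1.** *Under (2), $\hat Q\le Q^*$ at all times, on the set where (2) holds. In particular, $P_0\le Q^*(s_0)$, and $P_k\le V^*(y_k)$ for $k\ge1$.*

*Proof:* The claim holds initially. If it holds before an update, then (1) gives $q_k\le U_k+V^*(y_{k+1})\le Q^*(s_k)$. Inequality (2) with $s'=s_k$ and $q=q_k$ then gives $q_k-\omega(q_k;s,s_k)\le Q^*(s)$. ∎

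## IV. Stability and Convergence of the Scheme

**Assumption 1.** There are known functions $\kappa_1,\kappa_2,\kappa_3$ of class $\mathcal K_\infty$, with $\kappa_3(r)\ge r$, such that:

(a) $U(x,v)\ge\kappa_1(|x|)$.

(b) Permanent transmission from $x$ costs at most $\kappa_2(|x|)$, for all disturbances.

(c) $|y_{k+1}|\le\kappa_3(\max\{|y_0|,|x_1|,\dots,|x_k|\})$ along every trajectory.

Part (b) is a global, quantitative form of admissibility. It implies $U(x,v)\le\kappa_2(|x|)$ and $V^*(y)\le\kappa_2(|x|)$. A function $\kappa_3$ as in (c) exists for NFNC and ZOH by continuity. It exists for GZOH if the predictor's trajectories are bounded by a $\mathcal K_\infty$ function of their initial norm.

The threshold is chosen as a budget:
$$b_0=\infty,\qquad b_k=\min\{b_{k-1}-U_{k-1},\;2\kappa_2(|x_k|)\}.\tag{4}$$
Define $\bar\kappa=\kappa_3\circ\kappa_1^{-1}\circ(2\kappa_2)\circ\kappa_3$.

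**Theorem 1.** *Let Assumption 1 hold and let Algorithm 1 use (4). Every run, if continued indefinitely, satisfies*
$$|y_k|\le\bar\kappa(|y_0|)\ \text{ for }k\le\tau,\qquad\sum_{k\ge0}U_k\le4\kappa_2\big(\bar\kappa(|y_0|)\big).\tag{5}$$
*Hence the origin is Lyapunov stable, uniformly over the runs, and $x_k\to0$. This remains true for any estimate $\hat Q\ge U$, however it is updated.*

*Proof:* For $1\le k<\tau$ one has $U_k\le P_k\le b_k$. By (4),
$$\sum_{m\le k<\tau}U_k\le b_m\le2\kappa_2(|x_m|),\qquad1\le m<\tau.\tag{6}$$
Since $|x_1|\le\kappa_3(|y_0|)$, it follows that $\kappa_1(|x_k|)\le2\kappa_2(\kappa_3(|y_0|))$ for $1\le k<\tau$. Assumption 1(c) now gives the first bound in (5).

The total cost is at most $\kappa_2(|x_0|)+2\kappa_2(|x_1|)$, plus $\kappa_2(|x_\tau|)$ if $\tau<\infty$. This gives the second bound. By Assumption 1(a), $\sum_k\kappa_1(|x_k|)$ obeys the same bound. Together with Assumption 1(c), this proves stability and convergence. ∎

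The harder question is whether the threshold blocks exploration that is needed for optimality. To answer it, the penalty must be specified.

**Assumption 2.** On each ball, moduli of continuity of $U(\cdot,v)$ and $F_v(\cdot,w)$ are known, uniformly in $v$ and $w$.

**Lemma 2.** *Under Assumptions 1 and 2, the known data determine a continuous nondecreasing function $\bar\omega$, with $\bar\omega(0)=0$, such that $|Q^*(y,v)-Q^*(y',v)|\le\bar\omega(|y-y'|)$ whenever $|y|,|y'|\le\bar\kappa(R)$.*

By Lemma 2 and (5), requirement (2) is met by
$$\omega\big(q;(y,v),(y',v')\big)=\begin{cases}\bar\omega(|y-y'|),&v=v',\\ \infty,&v\ne v'.\end{cases}\tag{7}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold and let Algorithm 1 use (4) and (7).*

*(a) For each $\varepsilon>0$ there is a finite $K_\varepsilon$, depending only on $\varepsilon$, $R$, $n$ and the known data, such that*
$$J_j\le P_0^j+\varepsilon\le Q^*(s_0^j)+\varepsilon$$
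*in all but at most $K_\varepsilon$ runs. This holds for all initial pairs with $|y_0^j|\le R$, all disturbances, and all run lengths.*

*(b) If there are no disturbances and $T_j\to\infty$, then $J_j-Q^*(s_0^j)\to0$. Moreover, $\hat Q$ increases to $Q^*$ uniformly on the set of accumulation points of the sequence $(s_0^j)$.*

If the initial pairs accumulate everywhere in the domain, part (b) gives the conclusion of [1, Theorem 4] with pointwise updates. Theorem 1 is the counterpart of [1, Theorem 6]. Convergence of the incurred cost needs no excitation condition.

## V. Extension to Optimal Learning Rates

In this section there are no disturbances, every run starts with a transmission from some $x_0\ne0$, and Assumptions 1 and 2 are replaced by Assumption 3. Let $\Phi_a(z)$ be the plant state $a$ steps after transmitting $z$, if nothing is sent in between. Thus $\Phi_0(z)=z$.

**Assumption 3.** There are known constants $\gamma>1$ and $\ell,L,M,G\ge1$ such that, with $\rho=\sqrt{1-1/\gamma}$, one has $L\rho\ne1$ and:

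(a) $U(x,v)\ge|x|^2$ and $|U(x,v)-U(x',v)|\le\ell(|x|+|x'|)|x-x'|$.

(b) Permanent transmission from $x$ costs at most $\gamma|x|^2$.

(c) Two trajectories with the same decisions and $v_0=1$ satisfy $|x_k-x_k'|\le ML^k|x_0-x_0'|$.

(d) $|\Phi_{a+1}(z)|\le G\max_{0\le i\le a}\rho^{a-i}|\Phi_i(z)|$ for all $a\ge0$ and all $z$.

The condition $L\rho\neq1$ can be met by increasing $L$ slightly. Part (c) holds if $F_0$ and $F_1$ are $L$-Lipschitz in some norm.

If $f$ and $h$ are Lipschitz, part (d) is immediate for NFNC, and for GZOH with a predictor that decays at rate $\rho$. For ZOH it follows from $|\Phi_{a+1}-\Phi_a|\le\operatorname{Lip}(f)\,|\Phi_a-\Phi_{a-1}|$ for $a\ge1$. The plant may be open-loop unstable.

Define
$$\alpha=\min\Big\{1,\frac{2\ln(1/\rho)}{\ln(L/\rho)}\Big\},\qquad\theta=L^\alpha\rho^{2-\alpha}\in[\rho^2,1],\qquad\Gamma=\gamma\Big(1+\frac{G^2}{\rho^2}\Big).$$

The scheduler now records a state-decision pair by its label $s=(a,z)$. Here $z$ is the most recently transmitted state, counting the current decision, and $a$ is its age. A transmission at time $k$ has the label $(0,x_k)$. The label determines both $U(s)$ and $Q^*(s)$.

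Set $\omega=\infty$ for labels of different ages, and
$$\omega\big(q;(a,z),(a,z')\big)=C_\omega\,q^{1-\alpha/2}\big(ML^a|z-z'|\big)^\alpha,\tag{8}$$
where
$$C_\omega=4\ell+LC_1,\qquad C_1=\frac{3\ell\max\{1,L\rho\}}{|1-L\rho|}+4\gamma L^2 .$$
Lemma 3 in the Appendix verifies (2). With $r$ the smallest integer power of two such that $r\ge|x_0|$, the threshold is
$$b_k=2\gamma r^2\rho^{2k}.\tag{9}$$

Finally, let $S_K=\sum_{i=1}^Ki^{-\alpha/n}$. This sum is $O(K^{1-\alpha/n})$, except when $\alpha=n=1$, where it is at most $1+\ln K$.

**Theorem 3.** *In the disturbance-free setting of this section, let Assumption 3 hold and let Algorithm 1 use (8) and (9).*

*(a) Every run, if continued indefinitely, satisfies*
$$|x_k|^2\le\sum_{i\ge k}U_i\le8\gamma\Gamma\rho^{2k}|x_0|^2,\qquad k\ge0 .$$

*(b) Suppose that $\rho^{2T_j}\le1/j$ for all $j$. Then every set $\mathcal J$ of $K$ runs satisfies*
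$$\sum_{j\in\mathcal J}\big(J_j-Q^*(s_0^j)\big)\le\sum_{j\in\mathcal J}\big(J_j-P_0^j\big)\le CR^2S_K(1+\ln K)^{1+\alpha/n},\tag{10}$$
*where $C$ depends only on $n$ and the constants in Assumption 3. If $L\rho<1$ and $n\ge2$, the right side can be replaced by $CR^2K^{1-1/n}$.*

The set $\mathcal J$ may be selected in hindsight. Taking it among the runs with excess cost above $\varepsilon R^2$ shows that the number of such runs is $O(\varepsilon^{-n/\alpha})$, up to a power of $\ln(1/\varepsilon)$. The algorithm needs neither $K$ nor $\varepsilon$.

## VI. Limits of Learning Schemes

The next theorem shows that the exponent in (10) cannot be lowered. It also concerns a bound from the proof of [1, Theorem 6], namely that the evolving policy costs no more than the initial admissible policy. When the dynamics are unknown, that bound can rule out learning altogether.

**Theorem 4.** *Fix $n\ge1$, $\gamma>1$, and $L\ge1$ with $L\rho\ne1$. Let $U(x,v)=(1+cv)|x|^2$, where $0<c<\gamma-1$. There are constants $c_0,C_0>0$ and a cube $\mathcal C$ in the unit ball with the following property. For each $K\ge1$ there is a finite family of disturbance-free Lipschitz ZOH loops, satisfying Assumption 3 with $M=G=1$, for which (a) and (b) hold. In both statements the runs start with a transmission, from independent uniform points of $\mathcal C$, and have a common length $T\ge C_0\ln(K+1)$.*

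*(a) Take any scheduler, possibly randomized and informed of the family. On some member of the family, the expected number of runs $j\le K$ with*
$$J_j-Q^*(s_0^j)\ge c_0K^{-\alpha/n}\tag{11}$$
*is at least $2^{-n-2}K$.*

*(b) Take any scheduler that never exceeds the infinite-horizon cost of permanent transmission, in any run on any member. On some member, (11) holds with probability at least $2^{-n}$ in every run $j=1,2,\dots$.*

Thus Algorithm 1 has the optimal worst-case excess cost up to logarithmic factors, and up to a constant when $L\rho<1$ and $n\ge2$.

## VII. Conclusions

Under the stated assumptions, optimal triggering can be learned from single observed transitions while the plant is stabilized in every run. For disturbance-free Lipschitz loops, neither the stability requirement nor the absence of a model worsens the regret exponent. The logarithmic gap in (10) and the best rate under disturbances are not settled here. Measurement noise, packet losses, and disturbances that persist at the origin are not covered.

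## Appendix

***Proof of Lemma 2:*** Let $V_0=0$ and
$$V_{N+1}(y)=\min_v\Big[U(x,v)+\sup_wV_N\big(F_v(y,w)\big)\Big].$$
By (1), $V_N\le V^*\le\kappa_2(|x|)$. Since $F_v(0,w)=0$, the known moduli bound the image of each ball. Minima and suprema preserve a common modulus. By induction, each $V_N$ therefore has a known modulus on each ball.

The optimal $N$-step strategy from $y$ reaches, for every disturbance sequence, a time $k<N$ with $\kappa_1(|x_k|)\le\kappa_2(|x|)/N$. Switching to permanent transmission at the first such time gives
$$0\le V^*(y)-V_N(y)\le\kappa_2\Big(\kappa_1^{-1}\big(\kappa_2(|x|)/N\big)\Big).$$
Hence $V^*$ has a known modulus on each ball, and so does $Q^*$ by (1). A continuous nondecreasing majorant vanishing at zero serves as $\bar\omega$. ∎

***Proof of Theorem 2:*** (a) Let $\bar q=2\kappa_2(\bar\kappa(R))$. By (5) and Lemma 1, all targets lie in $[0,\bar q]$. Choose $\lambda>0$ with
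$$3\lambda+\kappa_2\big(\kappa_1^{-1}(3\lambda)\big)\le\varepsilon,$$
and set $N=1+\bar q/\kappa_1(\kappa_2^{-1}(\lambda))$ and $\eta=\lambda/N$. Call an update *large* if $q_k-P_k>\eta$.

Partition $\{|y|\le\bar\kappa(R)\}\times\{0,1\}$ into finitely many cells, within each of which $\omega\le\eta/2$. List the targets of the large updates in one cell chronologically as $q^{(1)},q^{(2)},\dots$. The $i$th of these updates is complete before the value $P_k$ belonging to the $(i+2)$th is computed. That value is therefore at least $q^{(i)}-\eta/2$, and so $q^{(i+2)}>q^{(i)}+\eta/2$. Each cell thus has at most $2+4\bar q/\eta$ large updates. Let $K_\varepsilon$ be this bound times the number of cells.

Now consider a run with no large update, and let $t=\min\{\tau,T\}$. Let $m\ge1$ be the first index such that $m=t$ or $\kappa_2(|x_m|)\le\lambda$. For $1\le k<m$ one has $U_k\ge\kappa_1(\kappa_2^{-1}(\lambda))$, so (6) gives $m\le N$. Summing $U_k+P_{k+1}-P_k\le\eta$ yields
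$$\sum_{k=i}^{m-1}U_k+P_m\le P_i+\lambda,\qquad0\le i<m.\tag{12}$$
For $1\le i<m$, the right side is at most $2\kappa_2(|x_i|)$. Also $P_m\le\kappa_2(|x_m|)$. By (4),
$$b_m=\min_{1\le i\le m}\Big[2\kappa_2(|x_i|)-\sum_{k=i}^{m-1}U_k\Big]\ge P_m,$$
and therefore $m\ne\tau$.

If $m=T$, then (12) with $i=0$ gives $J\le P_0+\lambda$. Otherwise $m<t$ and $b_m\le2\lambda$, so the steps $m\le k<t$ cost at most $2\lambda$ by (6). If in addition $\tau<T$, then
$$\kappa_1(|x_\tau|)\le P_\tau\le P_{\tau-1}+\eta\le b_m+\eta\le3\lambda .$$
The remaining cost is then at most $\kappa_2(\kappa_1^{-1}(3\lambda))$. In all cases $J\le P_0+\varepsilon$, and Lemma 1 completes part (a).

(b) For large $j$, (5) provides an index $1\le m<T_j$ with $\kappa_1(|x_m^j|)\le2\bar q/(T_j-1)$. Following run $j$ up to time $m$ and then transmitting permanently shows that $Q^*(s_0^j)\le J_j+o(1)$. Together with (a),
$$P_0^j\le Q^*(s_0^j)\le J_j+o(1)\le P_0^j+o(1).$$
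This proves the first claim and shows that $Q^*(s_0^j)-P_0^j\to0$.

By (3) and (7), the estimates are increasing and equicontinuous on the ball of radius $\bar\kappa(R)$. They therefore converge to the continuous function $Q^*$ at every accumulation point of $(s_0^j)$. The set of these points is compact, so Dini's theorem makes the convergence uniform. ∎

Two lemmas are needed for Theorem 3. For a label $s$, write $Q^*(s)=U(s)+W(s)$, so that $W(s)$ is $V^*$ at the successor state. The first lemma is an undiscounted version of a Hölder estimate that is familiar for discounted problems, cf. [10]. For Lipschitz continuity in stable switched linear systems, see [23].

**Lemma 3.** *Under Assumption 3, the penalty (8) satisfies (2). Moreover, if $U(s),U(s')\le q$ and $0\le b\le q$, then*
$$U(s')+\min\{W(s'),b\}\le U(s)+\min\{W(s),b\}+\omega(q;s,s').\tag{13}$$

***Proof of Lemma 3:*** It suffices to consider $q>0$, $s=(a,z)$ and $s'=(a,z')$ with $D=ML^a|z-z'|>0$. Put $\xi=LD/\sqrt q$. The main step is the inequality
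$$\min\{W(s'),q\}\le W(s)+C_1q\,\xi^\alpha.\tag{14}$$
It is trivial unless $W(s)<q$ and $\xi<1$, so assume both.

Starting at the successor of $s$, follow minimizers in (1), and denote the plant states by $x_0,x_1,\dots$. Since $U\ge|x|^2\ge V^*/\gamma$, each step multiplies $V^*$ by at most $\rho^2$. Hence $|x_i|\le\sqrt q\,\rho^i$.

Let $m\ge1$ be the least integer with $\xi L^m\ge\rho^m$. From the successor of $s'$, copy the first $m$ decisions and then transmit permanently. By Assumption 3(c), the resulting states satisfy $|x_i-x_i'|\le\sqrt q\,\xi L^i$ for $i\le m$. Thus $|x_i|+|x_i'|\le3\sqrt q\,\rho^i$ for $i<m$, and $|x_m'|\le2\sqrt q\,\xi L^m$. It follows that
$$W(s')-W(s)\le3\ell q\sum_{i<m}\xi(L\rho)^i+4\gamma L^2q\,(\xi L^{m-1})^2 .$$
Because $\xi L^{m-1}<\rho^{m-1}$,
$$(\xi L^{m-1})^2\le\xi(L\rho)^{m-1}\le\xi^\alpha\theta^{m-1}\le\xi^\alpha .$$
If $L\rho>1$, the geometric sum is therefore at most $\xi^\alpha L\rho/(L\rho-1)$. If $L\rho<1$, then $\alpha=1$ and the sum is at most $\xi/(1-L\rho)$. This proves (14), whose last term is at most $LC_1q^{1-\alpha/2}D^\alpha$.

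Inequality (2) is trivial unless $Q^*(s)<q$ and $D<\sqrt q$. In that case $|\Phi_a(z)|\le\sqrt q$ and $|\Phi_a(z')|\le2\sqrt q$, so
$$U(s')-U(s)\le3\ell\sqrt q\,D\le3\ell q^{1-\alpha/2}D^\alpha .$$
Adding (14) gives (2).

Under the hypotheses of (13),
$$U(s')-U(s)\le2\ell\sqrt q\,\min\{D,2\sqrt q\}\le4\ell q^{1-\alpha/2}D^\alpha .$$
Also, (14) implies $\min\{W(s'),b\}\le\min\{W(s),b\}+C_1q\xi^\alpha$. Adding these two bounds gives (13). ∎

Since old targets are never corrected, one inaccurate target could affect many later estimates. The next lemma charges each target a total weight of at most $1+\eta$. It is a geometric counterpart of the learning-rate weighting in [21].

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_m\in[-1,1]^n$, $\eta\in(0,1]$ and $H\ge0$. Suppose that numbers $A_i$ and $E_i\ge0$ satisfy $A_1\le H$ and*
$$A_i\le H|\zeta_i-\zeta_j|^\alpha+E_j\qquad\text{for all }j<i .$$
*Then*
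$$\sum_iA_i\le(1+\eta)\sum_iE_i+33\sqrt n\,H\eta^{-\alpha/n}S_m .$$

***Proof of Lemma 4:*** Let $\nu=\lceil2^n/\eta\rceil$, and take the nested dyadic partitions of $[-1,1]^n$. Process the indices in order. Assign $i$ to the largest dyadic cube that contains $\zeta_i$ and has so far received fewer than $\nu$ indices.

If $i$ is not the first index in its cube, apply the hypothesis with $j$ the preceding index in that cube. If $i>1$ is the first, the parent cube is full. In that case, average the hypothesis over the $\nu$ indices of the parent. Each $E_j$ receives total weight at most $1+2^n/\nu\le1+\eta$.

For an index assigned at depth $t$, all distances used are at most $2^{2-t}\sqrt n$. At most $\nu2^{n(t+1)}$ indices have depth at most $t$. If the indices are sorted by depth, the $i$th one therefore uses distances at most
$$8\sqrt n\,(\nu/i)^{1/n}\le32\sqrt n\,(\eta i)^{-1/n}.$$
Summing the $\alpha$th powers and adding $A_1\le H$ proves the lemma. ∎

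***Proof of Theorem 3:*** (a) Lemmas 1 and 3 give $P_0\le\gamma|x_0|^2\le b_0/2$. Thus
$$|x_k|^2\le U_k\le P_k\le b_k,\qquad0\le k<\tau .$$
By Assumption 3(d), for $k<\tau$,
$$|x_{k+1}|^2\le G^2b_k,\qquad q_k\le b_k+\gamma G^2b_k\le\Gamma b_k.\tag{15}$$

For $k\le\tau$, the steps from $k$ to $\tau-1$ cost at most $\sum_{i\ge k}b_i=\gamma b_k$. If $\tau<\infty$, the cost from $\tau$ onward is at most $\gamma G^2\rho^{-2}b_\tau$. Each further transmission multiplies the remaining cost by at most $\rho^2$, by Assumption 3(a) and (b). Consequently
$$\sum_{i\ge k}U_i\le\Gamma b_k,\qquad k\ge0.\tag{16}$$
Since $r<2|x_0|$, this proves (a).

(b) It suffices to prove the bound with $r^2$ in place of $R^2$ for sets of runs that share the same $r$. Indeed, the bound increases with $K$, and the possible values of $r^2$ sum to at most $16R^2/3$.

Number such a set chronologically as $j=1,\dots,K$. Let $N_j$ be the least positive integer with $\rho^{2N_j}\le1/j$. Renumbering can only lower an index, so run $j$ has at least $N_j$ steps. Put $m_j=\min\{\tau_j,N_j\}$ and $N=N_K\le1+\gamma\ln K$.

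*Step 1: Clipping at the threshold.* Nothing is learned beyond time $\tau$, so the estimation error at that time need not become small. Clipping the value function removes this error. Within one run, define
$$\tilde V_0=Q^*(s_0),\qquad\tilde V_k=\min\{V^*(y_k),b_k\}\quad(1\le k\le\tau),$$
$$e_k=\tilde V_k-\min\{P_k,b_k\}\quad(k\le\tau),\qquad g_k=U_k+\tilde V_{k+1}-\tilde V_k\quad(k<\tau).$$
Then $0\le e_k\le b_k$. If $\tau<\infty$, then $\tilde V_\tau=b_\tau$ and $e_\tau=0$.

The gaps $g_k$ are nonnegative. If $\tilde V_{k+1}=V^*(y_{k+1})$, this follows from (1). Otherwise, since $U_k\ge\tilde V_k/\gamma$ and $b_k\ge\tilde V_k$,
$$U_k+\tilde V_{k+1}=U_k+\rho^2b_k\ge(1/\gamma+\rho^2)\tilde V_k=\tilde V_k .$$

The gaps also account for the cost after time $\tau$. One has $\tilde V_{k+1}\le\rho^2\tilde V_k+g_k$ and $\tilde V_0\le b_0/2$. If $\tau<\infty$, this gives $b_\tau\le b_\tau/2+\sum_{k<\tau}g_k$. Hence, whether $m_j=\tau_j$ or $m_j=N_j$,
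$$b_{m_j}\le2\sum_{k<m_j}g_k^j+b_0/j .$$
Telescoping the gaps and applying (16) at time $m_j$ gives
$$J_j-P_0^j\le e_0^j+(1+2\Gamma)\sum_{k<m_j}g_k^j+\Gamma b_0/j.\tag{17}$$

*Step 2: Comparing two runs.* Let $I_k=\{j:k<m_j\}$. Take $j<i$ in $I_k$ whose labels at time $k$ have the same age $a\le k$, say $s_k^j=(a,z^j)$ and $s_k^i=(a,z^i)$. Write $\omega_{ij}=\omega(\Gamma b_k;s_k^i,s_k^j)$.

The update from run $j$ precedes run $i$. By (3) and (15),
$$P_k^i\ge U_k^j+P_{k+1}^j-\omega_{ij}.$$
By (13) with $b=b_{k+1}$,
$$U_k^i+\tilde V_{k+1}^i\le U_k^j+\tilde V_{k+1}^j+\omega_{ij}.$$
Subtracting the first inequality from the second gives
$$e_k^i+g_k^i=U_k^i+\tilde V_{k+1}^i-P_k^i\le e_{k+1}^j+2\omega_{ij}.$$

The points $\zeta_i=z^i/\sqrt{b_{k-a}}$ lie in the unit ball, because $z^i=x_{k-a}^i$. Using $b_k=\rho^{2a}b_{k-a}$ in (8),
$$2\omega_{ij}\le H|\zeta_i-\zeta_j|^\alpha,\qquad H=2C_\omega\Gamma M\,b_{k-a}\theta^a .$$
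Every run of this age group also satisfies $e_k^i+g_k^i\le b_k\le H$, since $U_k^i\le P_k^i$ and $\theta\ge\rho^2$. Lemma 4 therefore applies to each age group, with $A_i=e_k^i+g_k^i$ and $E_i=e_{k+1}^i$.

*Step 3: Summing over time.* Let $X_k=\sum_{j\in I_k}e_k^j$ and $Y_k=\sum_{j\in I_k}g_k^j$. A run in $I_k\setminus I_{k+1}$ has either $e_{k+1}^j=0$ or $N_j=k+1$. Summing over the ages thus gives
$$X_k+Y_k\le(1+\eta)\Big(X_{k+1}+\sum_{j:N_j=k+1}b_{k+1}\Big)+C_2\eta^{-\alpha/n}S_K\sum_{a=0}^kb_{k-a}\theta^a,$$
where $C_2=66\sqrt n\,C_\omega\Gamma M$. Multiply by $(1+\eta)^k$ and sum over $k<N$. Since $X_N=0$ and $Y_k\ge0$,
$$\frac{X_0+\sum_kY_k}{b_0}\le\sum_{j=1}^K\big((1+\eta)\rho^2\big)^{N_j}+C_2\eta^{-\alpha/n}S_K\sum_{k<N}\sum_{a\le k}(1+\eta)^k\rho^{2(k-a)}\theta^a.\tag{18}$$

Take $\eta=1/N$, so that $(1+\eta)^N\le3$. The first sum in (18) is at most $3\sum_j1/j\le3S_K$, and the double sum is at most $3\gamma N$. Summing (17) over $j$ now proves (10).

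If $L\rho<1$ and $n\ge2$, then $\alpha=1$ and $\theta<1$. Choose instead a constant $\eta\in(0,1]$ with $(1+\eta)\theta<1$ and $(1+\eta)\rho\le1$. The first sum in (18) is then at most $\sum_jj^{-1/2}\le S_K$. The double sum is bounded by a product of two convergent geometric series. This removes the logarithmic factor. ∎

***Proof of Theorem 4:*** Define $\mu\in(0,\rho)$ by $1+c+\gamma\mu^2=\gamma$, and put $\bar\rho=(1+\rho)/2$.

*Step 1: A scalar map.* For every sufficiently small $\bar\delta>0$, numbers $\delta\in(0,\bar\delta]$, $\sigma>0$ and $g\ge c_1\bar\delta^\alpha$ will be constructed, where $c_1>0$ is a constant and $\sigma+\delta\le\bar\rho\mu$. They come with an $L$-Lipschitz map $\varphi$ on $[0,\bar\rho\mu]$ such that $0<\varphi(t)\le\bar\rho t$ for $t>0$. The sequences with $t_1=\mu$ and $t_{a+1}=\varphi(t_a)$ for $a\ge2$ will satisfy:

(i) If $t_2=\sigma+\delta$, then $t_2^2-\rho^2t_1^2\ge g$, and $t_{a+1}\ge\rho t_a$ for all $a\ge1$.

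(ii) If $t_2=\sigma$, then $\sum_{a=1}^N(t_{a+1}^2-\rho^2t_a^2)\le-g$ for some $N$.

If $L\rho<1$, take $\varphi(t)=\rho t$, $\delta=\bar\delta$, $\sigma=\rho\mu-\delta/2$, $g=\rho\mu\delta/2$ and $N=1$.

If $L\rho>1$, let $\epsilon=\rho(1-\rho)/(4L)$. For a large integer $N$, set
$$g=\tfrac12\rho(L-\rho)\epsilon\mu^2\rho^{2N-2},\qquad\sigma=\sqrt{\rho^2\mu^2+g},\qquad\delta=\epsilon\sigma(\rho/L)^{N-2}.$$
For $2\le a\le N$, put $o_a=\sigma\rho^{a-2}$ and $\delta_a=\delta L^{a-2}$. Then $\delta_a\le\epsilon o_a$, with equality at $a=N$. Define
$$\varphi(t)=\rho t+(L-\rho)\Big[\sum_{a=2}^{N-1}\big(\delta_a-|t-o_a-\delta_a|\big)_+-\big(\delta_N-|t-o_N|\big)_+\Big].$$
The supports of the tent functions are disjoint because $(1+2\epsilon)\rho<1$. Hence $\varphi$ is $L$-Lipschitz, and the choice of $\epsilon$ gives $0<\varphi(t)\le\bar\rho t$ for $t>0$.

From $t_2=\sigma+\delta$, one has $t_a=o_a+\delta_a$ for $2\le a\le N$. Next,
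$$t_{N+1}=\rho t_N=\rho(1+\epsilon)o_N\le o_N-\delta_N,$$
and the sequence then continues with ratio $\rho$. This proves (i).

From $t_2=\sigma$, one has $t_a=o_a$ for $2\le a\le N$. The first term in (ii) equals $g$, and the intermediate terms vanish. The last term is at most $-\rho(L-\rho)\epsilon o_N^2\le-2g$. This proves (ii).

Since $(\rho/L)^\alpha=\rho^2$, the quantities $g$ and $\delta^\alpha$ have the same order. Taking the least large $N$ with $\delta\le\bar\delta$ gives $g\ge c_1\bar\delta^\alpha$.

*Step 2: The family of loops.* Fix a closed cube $\mathcal C\subset\{\mu<|z|\le1\}$ of side $\lambda$. Divide it into $m^n$ equal cells $\mathcal C_i$, where $m=\max\{m_0,\lceil(2K)^{1/n}\rceil\}$ and $m_0$ is a large constant. Apply Step 1 with $\bar\delta=(1-\mu)\lambda/(4m)$. Then $g$ is at least a constant multiple of $K^{-\alpha/n}$.

For bits $\chi_i\in\{0,1\}$, define
$$\beta(z)=\chi_i\,\delta\min\{1,\;4m\operatorname{dist}(z,\partial\mathcal C_i)/\lambda\},\qquad z\in\mathcal C_i,$$
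and set $\beta=0$ outside $\mathcal C$. This function is $(1-\mu)$-Lipschitz. It equals $\chi_i\delta$ on the *core* of $\mathcal C_i$, the concentric cube of half the side.

Let $\psi(t,u)$ equal $\varphi(t)$ for $t\le\bar\rho\mu$, $\sigma+\delta-\beta(u)$ at $t=\mu$, $\mu$ at $t=1$, and $0$ for $t\ge2$. Interpolate linearly in $t$ in between. Set
$$h(x)=x,\qquad f(x,u)=\psi\big(|x|/|u|,u\big)\,u\quad(u\ne0),\qquad f(x,0)=0 .$$
The function $\psi$ is bounded and Lipschitz, vanishes for $t\ge2$, and does not depend on $u$ when $|u|>1$. Therefore $f$ is Lipschitz.

Under ZOH, $\Phi_a(z)=t_a(z)z$, where $t_1=\mu$, $t_2(z)=\sigma+\delta-\beta(z)$, and $t_{a+1}=\varphi(t_a)$ for $a\ge2$. For $a\ge2$, the function $t_a$ is at most $\mu$, is $(1-\mu)L^{a-2}$-Lipschitz, and is constant outside the unit ball. Hence every $\Phi_a$ is $L^a$-Lipschitz. Composing these maps gives Assumption 3(c) with $M=1$.

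Each step multiplies $|x|$ by at most $\bar\rho$, which gives Assumption 3(d) with $G=1$. Permanent transmission costs exactly $(1+c)|x|^2/(1-\mu^2)=\gamma|x|^2$. Assumption 3(a) holds with $\ell=1+c$.

*Step 3: The price of a wrong decision.* For any schedule, summing $U_k+\gamma|x_{k+1}|^2-\gamma|x_k|^2$ over $k$ gives
$$\sum_{k\ge0}U_k-\gamma|x_0|^2=\gamma\sum_{k:v_k=0}\big(|x_{k+1}|^2-\rho^2|x_k|^2\big).\tag{19}$$
Let $x_0\in\mathcal C_i$. All states transmitted after time $0$ have norm at most $\mu$, where $\beta=0$. By (i), all terms of (19) after the second transmission are nonnegative.

If $\chi_i=0$, then by (i) the decision $v_1=0$ leads to a cost of at least $\gamma(1+g)|x_0|^2$, whereas the optimum is at most $\gamma|x_0|^2$. If $\chi_i=1$ and $x_0$ is in the core, the decision $v_1=1$ leads to a cost of at least $\gamma|x_0|^2$, whereas by (ii) the optimum is at most $\gamma(1-g)|x_0|^2$.

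Either wrong decision thus loses at least $\gamma\mu^2g$. The cost after time $T$ is $O(\bar\rho^{2T})$. For $C_0$ large, a loss of at least $\gamma\mu^2g/2$ therefore remains after truncation. This gives (11) for a suitable $c_0$.

*Step 4: Conclusion.* Draw the bits independently and uniformly. For $j\le K$, run $j$ starts in the core of a cell that contains no earlier initial state with probability at least
$$2^{-n}(1-K/m^n)\ge2^{-n-1}.$$
On that event, everything observed before the choice of $v_1$ is independent of the bit of that cell. The choice is then wrong with probability $1/2$. Summing over $j$ and averaging over the bits proves (a).

A scheduler as in (b) never chooses $v_1=0$ when all bits are zero, by Step 3. As long as it never does so, its observations do not depend on the bits. It therefore never chooses $v_1=0$ when all bits are one either. On that member it is wrong whenever the run starts in a core, which has probability $2^{-n}$. ∎
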